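# HOW MUCH CAN MOMENTUM GAIN? SHARP POLYAK-ŁOJASIEWICZ BOUNDS FROM UNIFORM LINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the heavy ball method or Nesterov's method, with parameters that are stable on convex quadratics, halves the optimality gap of an $L$-smooth function within $N$ steps from every initial point. We determine how long gradient descent with step size $1/L$ can take on the same function. If the Hessian is $\rho$-Lipschitz, an inequality of Polyak-Łojasiewicz type follows, and gradient descent halves a gap $\Delta$ in $O(N^2+\rho^2\Delta N^8/L^3)$ steps, in every dimension and without convexity. The exponent $8$ is optimal. For an $\alpha$-Hölder Hessian, the optimal exponent is $4+4/\alpha$. If only the gradient is Lipschitz, the worst case is $e^{\Theta(N)}$, already for unimodal functions of one variable. In our examples, both momentum methods converge linearly from every point, with suitable constant parameters and no restarts, while gradient descent is slow on an open set of initial points for all step sizes up to $2/L$.

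## 1 INTRODUCTION AND BACKGROUND

Let $f:\mathbb{R}^n\to\mathbb{R}$ have a finite infimum $f^*$ and be $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. A step $\tilde x=x-\frac1L\nabla f(x)$ of gradient descent (GD) satisfies

$$f(\tilde x)\le f(x)-\frac1{2L}\|\nabla f(x)\|^2. \tag{1}$$

The Polyak-Łojasiewicz (PL) inequality $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ therefore makes every step contract the gap $f-f^*$ (Polyak, 1963). Conversely, if every step contracts the gap by a fixed factor, then PL holds (Abbaszadehpeivasti et al., 2023; Anonymous, n.d.).

This converse does not apply to momentum methods, whose function values need not decrease at every step. We consider the standard family

$$x_{k+1}=x_k+\beta_kv_k-\eta\nabla f(p_k),\qquad v_k=x_k-x_{k-1},\qquad p_k=x_k+\gamma_kv_k, \tag{2}$$

started at rest, that is, with $x_{-1}=x_0$. The parameters are fixed in advance and satisfy

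$$0<\eta\le4/L,\qquad 0\le\gamma_k\le\beta_k\le1.$$

The choice $\gamma_k=0$ is the heavy ball method (Polyak, 1964), $\gamma_k=\beta_k$ is the method of Nesterov (1983), and $\beta_k=0$ is GD.

**Definition 1** (Stability). *Method (2) is stable if, for every $\lambda\in[0,L]$ and $j\ge0$, the scalar sequence with $x_j=0$, $x_{j+1}=1$, continued by (2) on the function $\lambda x^2/2$, satisfies $|x_k|\le k-j$ for all $k>j$.*

The usual tunings have this property.

**Proposition 2.** *Method (2) is stable if its parameters are constant and $\eta L(1+2\gamma)\le2(1+\beta)$. It is also stable if $\eta\le1/L$ and $\gamma_k=\beta_k$ is any sequence in $[0,1]$.*

*Proof.* Put $q=\eta\lambda$. In the first case, the roots $r_1,r_2$ of $r^2-(1+\beta-q-q\gamma)r+\beta-q\gamma$ lie in the closed unit disc, and $x_{j+m}=\sum_{i=0}^{m-1}r_1^ir_2^{m-1-i}$. In the second case, $q\in[0,1]$ and

$$qx_{k+1}^2+v_{k+1}^2\le q(1-q)(x_k+\beta_kv_k)^2+\big(qx_k-(1-q)\beta_kv_k\big)^2=qx_k^2+(1-q)\beta_k^2v_k^2.$$

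The right side is at most $1$ for $k=j+1$. Hence $|v_k|\le1$ for all $k>j$. $\square$

We measure linear convergence in a way that allows transients and oscillations.

**Definition 3** (Halving time). *A method has halving time at most $N$ on $f$, where $N\ge1$ is an integer, if for every $x_0\in\mathbb{R}^n$ there is a $k\le N$ with $f(x_k)-f^*\le\frac12(f(x_0)-f^*)$.*

A uniform rate $f(x_k)-f^*\le Ce^{-ck}(f(x_0)-f^*)$ gives halving time at most $\lceil c^{-1}\log(2C)\rceil$. An elementary estimate shows that PL is still necessary, but with an exponentially small constant.

**Proposition 4.** *If (2) has halving time at most $N$ on an $L$-smooth $f$, then*

$$\|\nabla f(x)\|^2\ge225^{-N}L\,(f(x)-f^*),\quad\forall x\in\mathbb{R}^n.$$

*Consequently, GD with step size $1/L$ has halving time at most $2\cdot225^N$.*

*Proof.* Start (2) from $x$. Let $g=\nabla f(x)$ and $d_k=\max_{i\le k}\|x_i-x\|$. Since $\|\nabla f(p_k)\|\le\|g\|+3Ld_k$, we have $d_{k+1}\le15d_k+4\|g\|/L$. Thus $d_N\le15^N\|g\|/(3L)$, and

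$$\tfrac12(f(x)-f^*)\le\|g\|d_N+\tfrac L2d_N^2\le\frac{225^N}{2L}\|g\|^2.$$

The last claim follows from (1). $\square$

On convex quadratics, momentum replaces $N^2$ steps of GD by about $N$ steps. This leaves a wide range, from $N^2$ to $e^{O(N)}$, for its largest possible gain on a nonconvex function.

**Contribution:** We determine that gain in terms of the regularity of the Hessian. Suppose that a stable method has halving time at most $N$. For a fixed initial gap and fixed regularity constants, the worst-case number of steps in which GD with step size $1/L$ halves the gap is as follows.

| Assumption on the $L$-smooth function | Steps of GD | Upper bound | Lower bound |
|---|---|---|---|
| Lipschitz Hessian | $\Theta(N^8)$ | Corollary 8 | Theorem 10 |
| $\alpha$-Hölder Hessian, $0<\alpha\le1$ | $\Theta(N^{4+4/\alpha})$ | Corollary 8 | Theorem 10 |
| No further assumption | $e^{\Theta(N)}$ | Proposition 4 | Theorem 9 |

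The polynomial upper bounds follow from a quantitative necessity theorem for PL (Theorem 5). The lower bounds hold for all step sizes in $[0,2/L]$, even adaptive ones. We make no claim about longer steps.

## 2 RELATED WORK

The results closest to Theorem 5 are the converses of Abbaszadehpeivasti et al. (2023) and Anonymous (n.d.), which assume contraction in a single step of GD. The latter paper also characterizes contraction of distances by weak-quasi-strong-convexity, and asks what becomes of such converses for other algorithms. That question is our starting point. Necoara et al. (2019) prove a converse for convex functions, and De Sa et al. (2022) derive Lyapunov potentials from rates of gradient flow.

Most comparisons between momentum and GD concern worst cases over a class. On smooth PL functions, deterministic first-order methods cannot improve the dimension-free worst-case order of GD (Yue et al., 2023). Acceleration returns under further geometric assumptions (Gupta & Wojtowytsch, 2024; Hermant, 2026). We compare the two methods on the same function and assume no such structure.

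Momentum also helps near saddle points (Jin et al., 2018; O'Neill & Wright, 2019) and can carry a trajectory past local minima (Attouch et al., 2000). Du et al. (2017) use a chain of saddle points to separate GD exponentially from perturbed GD. In our setting, every critical point is a global minimizer by Proposition 4. To our knowledge, the sharp comparisons in the table are new.

Several of our tools are classical. Lemma 6 is a finite-time form of the Lyapunov-Perron construction of stable manifolds, with estimates that need no spectral gap. See Orvieto & Lucchi (2019) for related shadowing arguments in optimization. The energy in Section 4 is the usual one for the heavy ball (Zavriev & Kostyuk, 1993), and the last step of Proposition 11 is first-order averaging. The trapping of GD in our second example resembles the locking of overdamped particles in periodic potentials (Korda et al., 2002).

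## 3 NECESSITY OF PL CONDITION FOR MOMENTUM METHODS

In this section $f$ is twice differentiable and, for some $\rho>0$ and $\alpha\in(0,1]$,

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\rho\|x-x'\|^\alpha,\quad\forall x,x'\in\mathbb{R}^n. \tag{3}$$

**Theorem 5.** *Let $f$ be bounded below, $L$-smooth and satisfy (3). If a stable method (2) has halving time at most $N$ on $f$, then for all $x\in\mathbb{R}^n$,*

$$\|\nabla f(x)\|^2\ge\min\left\{\frac{f(x)-f^*}{153\,\eta N^2},\ \delta_N^2\right\},\qquad\delta_N:=\rho^{-1/\alpha}(6\eta N^2)^{-1-1/\alpha}.$$

A trajectory started at a point with small gradient may leave exponentially fast along directions of negative curvature. This causes the loss in Proposition 4. We avoid it by finding a nearby initial point whose trajectory does not leave. To do so, we prescribe the components of negative curvature at time $N$.

**Lemma 6.** *Let (2) be stable, and let $A$ be a symmetric matrix with $\|A\|\le L$ and negative part $A_-\succeq0$. For all $e_0,\dots,e_{N-1}\in\mathbb{R}^n$, the recursion*

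$$x_{-1}=x_0,\qquad x_{k+1}=x_k+\beta_kv_k-\eta(Ap_k+e_k),\quad0\le k<N,$$

*has a unique solution with $x_0\in\operatorname{range}A_-$ and $x_N\in\ker A_-$. This solution is linear in $e$. With $\bar e=\max_j\|e_j\|$, it satisfies*

$$\|x_k\|\le\eta N^2\bar e,\qquad\|A_-^{1/2}x_k\|\le6\sqrt\eta\,N\bar e,\qquad0\le k\le N.$$

*Proof.* The problem decouples in an eigenbasis of $A$. For an eigenvalue $\lambda\ge0$ the boundary condition is $x_0=0$. For $\lambda<0$ it is $x_N=0$. In the latter case, the unforced solution from $x_0=1$ is nondecreasing, so exactly one choice of $x_0$ meets the condition. This proves existence, uniqueness and linearity.

We can thus write $x_k=\sum_j\Gamma_{kj}(A)e_j$, where $\Gamma_{kj}(\lambda)$ is the scalar solution with $e_j=1$ and all other inputs zero. It suffices to prove

$$|\Gamma_{kj}(\lambda)|\le\eta N\quad(|\lambda|\le L),\qquad\sqrt\nu\,|\Gamma_{kj}(-\nu)|\le6\sqrt\eta\quad(0<\nu\le L). \tag{4}$$

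For $\lambda\ge0$, this is stability.

Let $\lambda=-\nu<0$ and write $x_k=\Gamma_{kj}(\lambda)$. At every step other than $j$,

$$v_{k+1}=\beta_kv_k+\eta\nu(x_k+\gamma_kv_k).$$

These steps preserve the sets $\{x>0,\ v\ge0\}$ and $\{x<0,\ v\le0\}$. Starting from $x_0\le0$ would give $x_N<0$. Hence

$$0<x_0\le\dots\le x_j=:X,\qquad v_{j+1}\ge-\eta.$$

Since $x_N=0$, neither invariant set is visited at a time $j<k\le N$. A first negative $x_k$ would lie in the second set, so $x_k\ge0$. A positive $v_k$ would then lie in the first, so $w_k:=-v_k\ge0$ at these times.

For $j<k<N$ we also have $p_k\ge0$. Otherwise $\gamma_k\le\beta_k$ would give $x_{k+1}<x_k+\beta_kv_k\le p_k<0$. Therefore

$$w_k-w_{k+1}\ge\eta\nu p_k\ge0,\qquad j<k<N. \tag{5}$$

It follows that $w_k\le\eta$ and $X=\sum_{j<k\le N}w_k\le\eta N$. As $0\le x_k\le X$ for all $k$, the first bound in (4) holds.

For $j<k<N$ and $t\in[x_k,x_{k-1}]$, we have $(t-2\eta)_+\le(x_k-w_k)_+\le p_k$. On $[x_N,x_{N-1}]$ the left side vanishes. By (5),

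$$\frac{(X-2\eta)_+^2}{2}=\int_0^X(t-2\eta)_+\,dt\le\sum_{j<k<N}w_kp_k\le\frac1\nu\sum_{j<k<N}(w_k-w_{k+1})\le\frac\eta\nu.$$

Thus $\sqrt\nu X\le2\eta\sqrt L+\sqrt{2\eta}\le6\sqrt\eta$, using $\eta L\le4$. $\square$

**Lemma 7.** *Let $f$ be $L$-smooth and satisfy (3), and let (2) be stable. Suppose that $g=\nabla f(\bar x)$ has norm at most $\delta_N$. Then there is an initial point $x_0$ whose iterates satisfy, for all $0\le k\le N$,*

$$\|x_k-\bar x\|\le2\eta N^2\|g\|,\qquad f(x_k)\ge f(\bar x)-75\eta N^2\|g\|^2,$$

*and for which $f(x_0)\le f(\bar x)+3\eta N^2\|g\|^2$.*

*Proof.* Translate so that $\bar x=0$. Put $A=\nabla^2f(0)$ and $r=2\eta N^2\|g\|$. Given inputs with $\bar e\le2\|g\|$, take the solution from Lemma 6 and define new inputs

$$e_k'=\nabla f(p_k)-Ap_k.$$

Lemma 6 gives $\|x_k\|\le r$, so $\|p_k\|\le3r$. By (3) and the definition of $\delta_N$,

$$\|e_k'-g\|\le\rho(3r)^{1+\alpha}\le\|g\|.$$

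The continuous map $e\mapsto e'$ therefore sends the compact convex set $\{\bar e\le2\|g\|\}$ into itself. By Brouwer's theorem it has a fixed point. The corresponding sequence is a trajectory of (2) on $f$, started at rest.

Set $Q=\eta N^2\|g\|^2$. Taylor's formula gives

$$\left|f(x_k)-f(0)-\tfrac12\langle Ax_k,x_k\rangle\right|\le r\|g\|+\rho r^{2+\alpha}\le\tfrac43r\|g\|\le3Q.$$

Since $x_0\in\operatorname{range}A_-$, we have $\langle Ax_0,x_0\rangle\le0$. By Lemma 6, $\frac12\langle Ax_k,x_k\rangle\ge-\frac12\|A_-^{1/2}x_k\|^2\ge-72Q$. Both bounds on the function values follow. $\square$

*Proof of Theorem 5.* We may assume that $\|\nabla f(x)\|\le\delta_N$. Apply Lemma 7 at $\bar x=x$ and set $Q=\eta N^2\|\nabla f(x)\|^2$. The resulting trajectory halves its gap at some time $k\le N$, so

$$f(x)-f^*-75Q\le f(x_k)-f^*\le\tfrac12\big(f(x)-f^*+3Q\big).$$

Hence $f(x)-f^*\le153Q$. $\square$

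We can now transfer a guarantee from momentum to GD. For a gap $\Delta>0$, define the dimensionless number

$$D:=\frac{\rho^{2/\alpha}\Delta}{L^{1+2/\alpha}}. \tag{6}$$

For a Lipschitz Hessian, $D=\rho^2\Delta/L^3$.

**Corollary 8.** *Under the hypotheses of Theorem 5, GD with step size $1/L$, started at any point with gap $\Delta>0$, halves this gap within*

$$1+306\,\eta L\,N^2+(6\eta L)^{2+2/\alpha}\,D\,N^{4+4/\alpha}$$

*steps. For $\alpha=1$, this is $O(N^2+DN^8)$.*

*Proof.* Let $m=\min\{\Delta/(306\eta N^2),\delta_N^2\}$. While the gap exceeds $\Delta/2$, Theorem 5 and (1) show that each step lowers it by at least $m/(2L)$. Thus $\lceil L\Delta/m\rceil$ steps suffice. $\square$

**Remark:** There is also a version for distances. Suppose that, from every initial point, the method halves the distance to a nonempty set of optima $X^*$ within $N$ steps. The first estimate in Lemma 7 then gives the error bound $\|\nabla f(x)\|\ge\min\{\operatorname{dist}(x,X^*)/(6\eta N^2),\ \delta_N\}$.

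**Remark:** For Nesterov's method with $\eta\le1/L$, Theorem 5 remains true when each $\beta_k\in[0,1]$ is an arbitrary continuous function of $x_0,\dots,x_k$. Indeed, the solution in Lemma 6 is continuous in the schedule, and its bounds hold for every schedule by Proposition 2. One applies Brouwer's theorem jointly to the inputs and the schedule.

## 4 TIGHTNESS OF THE BOUNDS

The term $N^2$ in Corollary 8 is attained by quadratics with condition number $N^2$. We now show that its second term is attained too, and that the exponential loss in Proposition 4 is unavoidable. In both examples, momentum satisfies

$$f(x_k)-f^*\le2e^{-ck/N}(f(x_0)-f^*),\qquad\forall x_0,\ \forall k\ge0, \tag{7}$$

and thus has halving time $O(N)$. The parameters used are stable by Proposition 2.

**Theorem 9.** *There are absolute constants $\eta,\beta,c\in(0,1)$ with the following property. For every sufficiently large integer $N$, there is a function $f:\mathbb{R}\to\mathbb{R}$, with smoothness constant exactly $1$ and with its minimizer as its only critical point, such that:*

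- *Method (2) with parameters $\eta,\beta$ and any constant $\gamma\in[0,\beta]$ satisfies (7).*
- *From an open interval of initial points, GD with any step sizes in $[0,2]$ needs at least $2^N$ steps to halve the gap.*

**Theorem 10.** *For every $\alpha\in(0,1]$ there are $a,c>0$ with the following property. Let $L,\rho,\Delta>0$, define $D$ by (6), and let the integer $N$ be sufficiently large in terms of $\alpha$ and $D$. There is a $C^\infty$ function $f:\mathbb{R}^3\to\mathbb{R}$, with smoothness constant exactly $L$, satisfying (3) and with a line as its set of minimizers, such that:*

- *Method (2) with $\eta=1/L$, $\beta=1-a/N$ and any constant $\gamma\in[0,\beta]$ satisfies (7).*
- *From a nonempty open set of initial points with gaps in $[\Delta/4,\Delta]$, GD with any step sizes in $[0,2/L]$ needs at least $cDN^{4+4/\alpha}$ steps to halve the gap.*

We construct both functions in normalized coordinates $z=(s,y)\in\mathbb{R}^2$, with a large parameter $Y$. They have the form

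$$F(s,y)=G(y)+B(s)\chi(y/Y)+\partial_s\Omega(s,y),\qquad G(0)=0.$$

Here $\chi$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The positive constants $c,C$ below depend at most on $\alpha$.

**The staircase.** Set $B=\Omega=0$, $\varepsilon=0$, $\Lambda=1$ and $Y=3^{N+1}$. Define

$$K=\Big\{4Y+\sum_{i=1}^Nd_i3^i:\ d_i\in\{0,1\}\Big\},\qquad G'(y)=\min\left\{y,\ 1+\tfrac12\operatorname{dist}(y,K)\right\}.$$

The finite Cantor set $K\subset[4Y,5Y]$ has $2^N$ points, at mutual distance at least $3$. GD will spend at least one step on each. Momentum will gather speed in the gaps of $K$, which occur at every scale.

**The gutter.** Set $\varepsilon=\alpha/3$, $R=Y^{1/(1+\varepsilon)}$ and $t=y-4Y$. Fix a smooth $\zeta:\mathbb{R}\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define

$$G'(y)=\zeta(t/R)(1+t^2)^{(1+\varepsilon)/2}+\big(1-\zeta(t/R)\big)y,\qquad B(s)=\int_{-\infty}^s\zeta\Big(\frac{s'}{3Y^2}\Big)ds',$$

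$$\Omega(s,y)=-4\zeta(s/Y^2)\,\zeta(t)\left(\frac{t^2\sin\omega s}{\omega}-\frac{t\sin2\omega s}{2\omega}\right).$$

Since $|\partial_s^2\Omega|\le C(\omega+Y^{-2}+\omega^{-1}Y^{-4})$, we can fix an absolute $\omega\in(0,1)$ such that $|\partial_s^2\Omega|\le1/2$ for all large $Y$. Also $0\le B\le12Y^2$.

The function $G$ has a ledge at $y=4Y$, and $B$ tilts it. The term $\partial_s\Omega$ cuts a winding gutter into the ledge. GD will follow the gutter, while momentum will move too fast to follow its bends.

Differentiation gives $|G'''(y)|\le C(1+|t|)^{\varepsilon-1}$, and $G'''=0$ for $|t|>2R$. Hence $|G''|\le CR^\varepsilon$ and

$$|G''(y)-G''(y')|\le C\min\{|y-y'|,|y-y'|^\varepsilon\}\le C|y-y'|^\alpha.$$

The other two terms of $F$ have bounded second and third derivatives. So $\nabla^2F$ is $\alpha$-Hölder with constant $C$, and its norm is at most $\Lambda:=CR^\varepsilon$.

**Common properties.** For large $Y$, both functions satisfy the following.

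- **(P1)** $cy^2\le F(s,y)\le Cy^2$. If $y\notin[3Y,6Y]$, then $y\,\partial_yF\ge y^2/12$.
- **(P2)** $G'\ge1$ on $J:=[2Y,7Y]$. If $[y,y+r]\subset J$, then $G(y+r)-G(y)\ge c\min\{r^{2+\varepsilon},Yr\}$.
- **(P3)** $\nabla F$ and $G'$ are $\Lambda$-Lipschitz, and the derivatives of $\Omega$ up to order four are bounded by $C$. We have $|\partial_sF|\le3/2$ everywhere, and $\partial_sF\ge1/2$ within distance $Y$ of the support of $\Omega$.

All but the second part of (P2) follow directly from the formulas. For the gutter, $G'\ge\min\{|t|^{1+\varepsilon},Y\}$ on $J$, and $|t|\ge r/4$ on at least half of any interval of length $r$.

For the staircase, the case $r<2$ follows from $G'\ge1$. If $2\le r\le5Y$, choose $0\le i\le N+1$ with $r/6<3^i\le r/2$. Since $K\subset3^i\mathbb{Z}+[0,3^i/2]$, the interval contains an open subinterval of length at least $r/12$ that misses $K$. The integral of $\operatorname{dist}(\cdot,K)$ over this subinterval is at least $cr^2$.

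The next result is the main step for both theorems.

**Proposition 11.** *There are $a\in(0,1/8]$, with $1/a\in\mathbb{N}$, and $c_0>0$, both depending at most on $\alpha$, such that the following holds. Let $Y\ge a^{-3}$, $1/h\in\mathbb{N}$, $h\le a^2$ and $\Lambda h\le a/4$. Then method (2) on $F$, with $\eta=h^2$, $\beta=1-ah$ and $\gamma\in[0,\beta]$, satisfies*

$$F(z_k)\le2e^{-c_0kh/T}F(z_0),\qquad\forall z_0,\ \forall k\ge0,$$

*where $T=\log Y$ for the staircase and $T=1$ for the gutter.*

*Proof.* Until $a$ is fixed at the end of the proof, the constants $c,C$ and those in $O(\cdot)$ are independent of $a$. Write $u_k=(\dot s_k,\dot y_k)=(z_k-z_{k-1})/h$. The method becomes

$$u_{k+1}=(1-ah)u_k-h\nabla F(p_k),\qquad p_k=z_k+\gamma hu_k,\qquad u_0=0. \tag{8}$$

We say that $m$ consecutive steps have *duration* $mh$.

Let $E_k=F(z_k)+\frac12\|u_k\|^2$. Smoothness and (8) give

$$F(z_{k+1})-F(z_k)\le(\beta+\Lambda h^2)\|u_k\|\|u_{k+1}\|-\big(1-\tfrac12\Lambda h^2\big)\|u_{k+1}\|^2.$$

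By Young's inequality and $\Lambda h\le a/4$,

$$E_{k+1}\le E_k-\frac{ah}{4}\|u_{k+1}\|^2. \tag{9}$$

We claim that, for a small constant $\vartheta>0$ and a large constant $C$, the energy loses at least the fraction $a\vartheta^2/4$ in every window of duration $\lceil CT\rceil+4/a$. Together with monotonicity and $E_0=F(z_0)$, this proves the proposition.

Suppose that the claim fails on a window with initial energy $E>0$. We drop the first index of the window. By (9), $h\sum\|u_k\|^2\le\vartheta^2E$ over the remaining indices. Thus every block of duration $1$ has path length at most $\vartheta\sqrt E$, and contains an index with $\|u_k\|\le\vartheta\sqrt E$. Call such an index *slow*.

*Step 1: the height stays in $J$.* At a slow index, $F(z_k)\ge E/2$. By (P1) and the bound on path length, $|y_k|\ge c\sqrt E$ throughout the window if $\vartheta$ is small.

Remove duration $3$ from each end, and suppose that $y_k\notin J$ at a remaining index. Within duration $2$ of $k$, the $y$-coordinates of the points $p_i$ differ from $y_k$ by at most $3\vartheta\sqrt E\le|y_k|/10$. They therefore lie outside $[3Y,6Y]$. By (P1), the numbers $\partial_yF(p_i)$ have a common sign and magnitude at least $c\sqrt E$.

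Sum the $y$-component of (8) between two slow indices in this range that are at least duration $1$ apart. This gives $c\sqrt E\le C\vartheta\sqrt E$, which is false for small $\vartheta$. Fix such a $\vartheta$.

On the shortened window we thus have $y_k\in J$. It follows that $E\le CY^2$ and $|\dot y_k|\le M_0:=CY$. The $y$-coordinate of $p_k$ is at least $Y$, so $\chi$ is constant there. By (P3),

$$\dot y_{k+1}=\dot y_k-hG'(y_k)+he_k,\qquad\big|e_k+\partial_s\partial_y\Omega(p_k)\big|\le2a|\dot y_k|. \tag{10}$$

In particular, $|e_k|\le2a|\dot y_k|+C$.

*Step 2: the vertical speed is bounded by a constant.* For $1\le M\le M_0$, set

$$\tau(M)=C_1\big(M^{-\varepsilon/(2+\varepsilon)}+M/Y\big).$$

By (P2), we can fix $C_1$ so large that $G$ increases by more than $3M^2$ across every subinterval of $J$ of length $\tau(M)M/4$. The numbers $\tau(M)+h$ are bounded by a constant $\bar\tau$. Hence, for a large constant $M_*\ge1$ and all small $a$,

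$$\bar\tau(2aM+C)\le M/4,\qquad M\ge M_*. \tag{11}$$

Let $M_*\le M\le M_0$ and $m=\lceil\tau(M)/h\rceil$. Suppose that the indices $k-m,\dots,k+m$ lie in the window and that $|\dot y_i|\le M$ at all of them. We show that $|\dot y_k|\le M/2$.

If $\dot y_k<-M/2$, then (10), (11) and $G'\ge0$ give $\dot y_i\le-M/4$ for $k\le i\le k+m$. So $y$ decreases by at least $\tau(M)M/4$ over these steps. Each step has vertical length at most $hM$, and $G'\le G'(y_i)+aM$ along the step from $y_i$. Summing (10),

$$G(y_k)-G(y_{k+m})\le M\sum_{i=k}^{k+m-1}h\big(G'(y_i)+aM\big)\le M\Big(2M+\frac M4\Big)+\bar\tau aM^2\le3M^2.$$

This contradicts the choice of $C_1$. If $\dot y_k>M/2$, then (10) and (11) give $\dot y_i\ge M/4$ for $k-m\le i\le k$. The same estimate for $G(y_k)-G(y_{k-m})$ gives a contradiction.

Removing duration at most $\tau(M)+h$ from each end of the window therefore halves the bound $M$. Apply this with $M=M_0,M_0/2,\dots$ until the bound is below $M_*$. For the staircase, the total duration removed is $O(\log Y)$. For the gutter, both terms of $\tau$ sum geometrically, so it is $O(1+h\log Y)$. This is $O(1)$, because $\Lambda h\le1$ and $\Lambda$ grows like a power of $Y$.

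We are left with a window of duration $4/a$ on which $y_k\in J$ and $|\dot y_k|\le M_*$.

*Step 3: the force of the gutter averages out.* Let $I$ be the last quarter of this window. We show that

$$\Big|h\sum_{k\in I}\partial_s\partial_y\Omega(p_k)\Big|\le C. \tag{12}$$

This is trivial if no $p_k$ in the window meets the support of $\Omega$, so suppose that one does.

Since $\dot s_0=0$ and $|\partial_sF|\le3/2$, equation (8) gives, at all times,

$$|\dot s_k|\le\frac3{2a},\qquad|\dot s_{k+1}-\dot s_k|\le3h.$$

All points $p_k$ of the window are therefore within distance $C/a^2\le Y$ of the support of $\Omega$. By (P3), $\partial_sF(p_k)\ge1/2$, so

$$\dot s_{k+1}+\frac1{2a}\le(1-ah)\Big(\dot s_k+\frac1{2a}\Big).$$

After duration $3/a$, this gives $\dot s_k\le-\frac1{2a}+\frac{2e^{-3}}a\le-\frac1{4a}$.

On $I$, set $\Psi=\partial_y\Omega$ and $\phi_k=\Psi(z_k)/\dot s_k=O(a)$. By Taylor's formula and (P3),

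$$\Psi(z_{k+1})-\Psi(z_k)=h\dot s_{k+1}\,\partial_s\Psi(z_k)+O(h+h^2/a^2).$$

We also have $1/\dot s_{k+1}-1/\dot s_k=O(a^2h)$ and $\partial_s\Psi(p_k)-\partial_s\Psi(z_k)=O(h/a)$. Since $h\le a^2$, these estimates combine to

$$h\,\partial_s\Psi(p_k)=\phi_{k+1}-\phi_k+O(ah).$$

Summing over the $1/(ah)$ steps of $I$ proves (12).

Finally, sum (10) over $I$. Using $G'\ge1$, $|\dot y_k|\le M_*$ and (12), we obtain

$$\frac1a\le h\sum_{k\in I}G'(y_k)\le4M_*+C.$$

The right side does not depend on $a$. Fixing $a$ small enough gives a contradiction and proves the claim. $\square$

It remains to show that GD is slow.

*Proof of Theorem 9.* Let $f=G$ be the staircase. Its derivative is $1$-Lipschitz, has the sign of $y$, and equals $y$ near $0$. Proposition 11 with $h=a^2$ gives (7) for $\eta=a^4$ and $\beta=1-a^3$, because $\log Y=O(N)$.

Start GD from $y_0\in(5Y,6Y)$. Suppose that $y_k\ge4Y$, and let $b$ be the largest point of $K$ with $b\le y_k$. For any step size in $[0,2]$,

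$$y_{k+1}\ge y_k-2-\operatorname{dist}(y_k,K)\ge b-2.$$

Each step thus passes at most one point of $K$. Hence $y_k\ge4Y$ for all $k<2^N$.

On $[0,4Y]$ we have $G'(y)\ge\min\{y,(4Y-y)/2\}$, so $G(4Y)\ge8Y^2/3$. On the other hand, $G(6Y)-G(4Y)\le2Y+Y^2<8Y^2/3$. Therefore $G(y_k)\ge G(4Y)>G(y_0)/2$ for all $k<2^N$. $\square$

**Remark:** In this example the effective step size of momentum is $\eta/(1-\beta)=a\le1/8$, well inside the range allowed to GD. The exponential gain is due to inertia.

*Proof of Theorem 10.* Let $F$ be the gutter, put $h=1/N$, and define

$$f(x)=Lh^2\ell^2F\big(x^{(1)}/\ell,\ x^{(2)}/\ell\big)+\frac L2\big(x^{(3)}\big)^2.$$

Choose $\ell=(CLh^2/\rho)^{1/\alpha}$, so that (3) holds. Define $Y$ by $25Lh^2\ell^2Y^2=\Delta$. Then

$$Y^2=cDN^{2+4/\alpha},\qquad\Lambda=O_{\alpha,D}\big(N^{(2+\alpha)/(3+\alpha)}\big)=o(N).$$

For large $N$, the hypotheses of Proposition 11 hold and the smoothness constant of $f$ is exactly $L$. By (P1), the minimizers form the first coordinate axis.

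A step size $1/L$ on $f$ corresponds to the step size $h^2$ on $F$. Proposition 11 thus controls the first term of $f$. The third coordinate $w_k$ obeys $w_{k+1}=b(w_k-w_{k-1})$, where $b=\beta-\gamma\in[0,\beta]$. The quantity $w_k^2-bw_kw_{k-1}+bw_{k-1}^2$ starts at $w_0^2$, is multiplied by $b$ at each step, and is at least $\frac34w_k^2$. Hence $w_k^2\le\frac43\beta^kw_0^2$, and (7) follows.

Now consider GD on $F$ with step sizes $\eta_k\in[0,2h^2]$. On the curve $y=y_c(s):=4Y+\cos\omega s$, with $|s|\le Y^2$,

$$\partial_yF=G'(y)-4\big(2\cos^2\omega s-\cos2\omega s\big)\le2-4=-2.$$

The map $y\mapsto y-\eta_k\partial_yF(s,y)$ is nondecreasing, because $\eta_k\Lambda\le1$. Also $|s_{k+1}-s_k|\le\frac32\eta_k$. Thus $|s_k|\le Y^2$ and $y_k\ge y_c(s_k)$ imply

$$y_{k+1}\ge y_c(s_k)+2\eta_k\ge y_c(s_{k+1}).$$

Start with $|s_0|<Y^2/2$ and $4Y+1<y_0<5Y$. For all $k\le Y^2/(6h^2)$, we then have $|s_k-s_0|\le Y^2/2$ and $y_k\ge4Y-1$. Since $G(y)=y^2/2+O(RY)$ and $R=o(Y)$,

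$$F(z_0)\le\big(\tfrac{25}2+o(1)\big)Y^2+B(s_0),\qquad F(z_k)\ge\big(\tfrac{15}2-o(1)\big)Y^2+B(s_0).$$

Recall that $0\le B\le12Y^2$. If the initial third coordinate is small enough, the initial gap of $f$ lies in $[\Delta/4,\Delta]$ and is not halved during these steps. Their number is of order $Y^2/h^2=cDN^{4+4/\alpha}$. $\square$

**Remark:** Near the curve $y=y_c(s)$, the gradient of $F$ has norm of order $1$. With the third coordinate equal to zero, the gradient of $f$ there has norm of order $Lh^2\ell\asymp\delta_N$, while the gap is of order $\Delta$. So the term $\delta_N^2$ in Theorem 5 is itself optimal up to a constant.

## 5 CONCLUSION

Uniform linear convergence of a stable momentum method forces a PL inequality. On sublevel sets, the resulting constant is polynomial in the halving time when the Hessian has a fixed Hölder bound. It can be exponentially small when only the gradient is Lipschitz. Several questions remain open.

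- Do bounds on derivatives beyond the third lower the exponent $8$?
- Is the exponent $8$ attained in fixed dimension by a function with a unique minimizer? The function in Theorem 10 has a line of minimizers.
- Does Theorem 5 extend to discontinuous adaptive restart rules? Our fixed point argument needs continuity.
- What is the corresponding bound for stochastic gradients? There the initial point must be chosen before the noise is known, so Lemma 6 does not apply directly.

## REFERENCES

H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. *Optimization Letters*, 17(5):1105–1125, 2023.

Anonymous. Characterizing linear convergence in optimization: Polyak-Łojasiewicz inequality and weak-quasi-strong-convexity. Manuscript, n.d.

H. Attouch, X. Goudou, and P. Redont. The heavy ball with friction method, I. The continuous dynamical system. *Communications in Contemporary Mathematics*, 2(1):1–34, 2000.

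C. De Sa, S. Kale, J. D. Lee, A. Sekhari, and K. Sridharan. From gradient flow on population loss to learning with stochastic gradient descent. *NeurIPS*, 2022.

S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

K. Gupta and S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395, 2024.

J. Hermant. Acceleration for Polyak-Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.

C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.

P. T. Korda, M. B. Taylor, and D. G. Grier. Kinetically locked-in colloidal transport in an array of optical tweezers. *Physical Review Letters*, 89:128301, 2002.

I. Necoara, Yu. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming*, 175:69–107, 2019.

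Yu. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR*, 269(3):543–547, 1983.

M. O'Neill and S. J. Wright. Behavior of accelerated gradient methods near critical points of nonconvex functions. *Mathematical Programming*, 176:403–427, 2019.

A. Orvieto and A. Lucchi. Shadowing properties of optimization algorithms. *NeurIPS*, 2019.

B. T. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. i Mat. Fiz.*, 3(4):643–653, 1963.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4(5):1–17, 1964.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

S. K. Zavriev and F. V. Kostyuk. Heavy-ball method in nonconvex optimization problems. *Computational Mathematics and Modeling*, 4(4):336–341, 1993.
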